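# When is fully adaptive estimation possible? Limiting and asymptotic risks over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian white noise model with loss given by an arbitrary separable seminorm. For convex classes that have a common point and form a bounded number of nested scales, we determine up to constant factors which rates one estimator can attain simultaneously in limiting risk. The only constraints are the individual minimax rates and a two-point inequality. For the asymptotic (truncated) risk we solve the same problem when the classes are also symmetric and satisfy a compatibility condition, which is automatic for one scale. The criterion is then an inequality of Kraft type. We deduce that adaptation over any nested scale of symmetric, convex, translation invariant classes on the torus costs, in each $L_p$, $1\le p\le\infty$, only an absolute factor and a term of the order of the noise level. The proofs rest on a formula, valid up to absolute constants, for the minimax error of a convex class at every confidence level of at least $3/4$.

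## 1. Introduction

Brown and Lin [5] (BL below) raise two questions in their discussion of Hoffmann and Lepski [13]. Adaptation in the sense of random normalizing factors can fail, as it does for confidence balls [21]. BL ask whether fully adaptive estimation is nevertheless possible in the ordinary sense, and what the best rates are if it is not. They also suggest that the answer may depend on whether the loss is truncated before passing to the limit, and that with truncation there may be no best rate.

For $L_2$ loss and the functional ANOVA classes of BL, model selection gives a positive answer to the first question [2, 3]. For other losses the answer varies. There is a logarithmic price at a point [6, 16], none over the Hölder scale in $L_p$ [17], and intermediate behavior on shrinking neighborhoods [8]. Anisotropic classes in $L_p$ have required a separate analysis [18]. We look for a criterion that applies to every loss. Like BL we work in white noise and ignore constant factors. Our classes are convex and have a common point, and the loss is any separable seminorm.

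* Theorem 1 shows that the cost of high confidence on one class is given by the modulus of continuity alone.
* Theorem 2 characterizes the attainable rates in limiting risk for a bounded number of nested scales. The constrained risk inequality of Brown and Low [6] turns out to be the only obstruction to adaptation.
* Theorem 3 describes the best tail probabilities of an adaptive estimator when the classes are also symmetric and compatible. This gives the attainable rates in asymptotic risk, including cases with no best rate.
* Theorem 4 shows that for symmetric, compatible, translation invariant classes the obstruction disappears in $L_p$. Its proof requires no knowledge of the minimax rates.

The closest earlier results are the following. Efromovich and Low [11] and Cai and Low [7] describe adaptation in mean square for a *real-valued* linear functional, and we use the between-class modulus of [7]. Lepski [17] gives general sufficient conditions for adaptation, and we use his selection rule. Goldenshluger [12] gives aggregation bounds for global norms. Juditsky and Nemirovski [14] obtain nearly optimal procedures for seminorm losses over finite unions of convex sets, at one common confidence level. Our tournament between convex cells is theirs, in the tradition of Le Cam and Birgé [3].

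The additional step here is to turn an estimator of confidence $3/4$ into a short list of high confidence, losing only a constant factor in accuracy. A similar passage to lists occurs in coding theory [1]. The lower bound in Theorem 1 is the usual two-point bound; see [19]. Iterated logarithm prices, like the one in Section 4.2, are known in other particular problems [9, 22].

## 2. Rates at a given confidence level

We observe $Y=f+\varepsilon Z$, where $Z$ is standard white noise on a real separable Hilbert space with norm $\|\cdot\|_2$. The loss is a seminorm $\|\cdot\|$ on a linear subspace $V$, and $V$ is separable for this seminorm. Examples are $|f(x_0)|$, $L_p$ norms, the supremum norm on continuous functions and norms of derivatives. Estimators take values in $V$ and may be randomized.

A *class* is a convex subset of $V$ containing $0$. Any other common point can be moved to the origin. Put

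$$
\rho_\alpha(\Sigma)=\inf\Big\{r:\ \sup_{f\in\Sigma}P_f(\|\hat f-f\|>r)\le\alpha\ \text{ for some }\hat f\Big\},\qquad \rho=\rho_{1/4},
$$

$$
\omega(t;\Sigma,\Sigma')=\sup\{\|f-g\|:\ f\in\Sigma,\ g\in\Sigma',\ \|f-g\|_2\le t\}.
$$

Shrinking $f$ and $g$ toward $0$ gives

$$
\omega(ct;\Sigma,\Sigma')\le c\,\omega(t;\Sigma,\Sigma'),\qquad c\ge1. \tag{1}
$$

Since $E_f(dP_g/dP_f)^2=\exp(\|f-g\|_2^2/\varepsilon^2)$, the Cauchy–Schwarz inequality gives

$$
P_g(A)\ge\tfrac34,\quad \|f-g\|_2\le\varepsilon t\quad\Longrightarrow\quad P_f(A)\ge\tfrac9{16}e^{-t^2}. \tag{2}
$$

**Theorem 1.** *Let $\Sigma$ be a class, let $0<\alpha\le1/4$, and put*

$$
M_\alpha=\max\big\{\rho(\Sigma),\ \omega\big(\varepsilon\sqrt{\log(1/\alpha)};\Sigma,\Sigma\big)\big\}.
$$

*Then $M_\alpha/3\le\rho_\alpha(\Sigma)\le24M_\alpha$.*

The familiar median of repeated estimates would instead inflate the noise level in $\rho$ by $\sqrt{\log(1/\alpha)}$. That would make adaptation look costly even when it is free.

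*Proof of the lower bound.* Clearly $\rho\le\rho_\alpha$. Let $\hat f$ have accuracy $r$ with error probability at most $\alpha$. Take $f,g\in\Sigma$ with $\|f-g\|_2^2\le\frac12\varepsilon^2\log(1/\alpha)$. By (2),

$$
P_f(\|\hat f-g\|\le r)\ge\tfrac9{16}\sqrt\alpha>\alpha .
$$

This event therefore meets $\{\|\hat f-f\|\le r\}$, so $\|f-g\|\le2r$. Now use (1) with $c=\sqrt2$. ∎

The upper bound is a special case of the next result, in which each class has its own confidence level.

**Proposition 1.** *Let $\Sigma_i$ be at most countably many classes, let $r>0$, and let $\alpha_i=e^{-t_i^2}\le1/4$, with $t_i>0$ and $\sum_i\alpha_i\le1$. Suppose that*

$$
\rho(\Sigma_i)\le r,\qquad \omega(\varepsilon t_i;\Sigma_i,\Sigma_j)\le r\qquad\text{for all } i,j.
$$

*Then one estimator satisfies $P_f(\|\hat f-f\|>24r)\le\alpha_i$ for all $i$ and all $f\in\Sigma_i$.*

We need Borell's reverse hypercontractive inequality [4]; see also [20] for the two-function form. If $Z,W$ are jointly Gaussian standard white noises with cross-covariance $\eta I$, $0\le\eta\le1/2$, then for nonnegative measurable $a,b$,

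$$
E\,a(Z)b(W)\ge\big(E\sqrt{a(Z)}\big)^2\big(E\sqrt{b(W)}\big)^2. \tag{3}
$$

**Lemma 1.** *Let $r>0$, $\rho(\Sigma)\le r$ and $M\ge1$. From $Y'=f+\sqrt2\,\varepsilon Z$ one can construct $g_1,\dots,g_M$, with values in a fixed countable set, such that*

$$
P_f\Big(\min_{m\le M}\|g_m-f\|>4r\Big)\le 2/M,\qquad f\in\Sigma .
$$

*Proof.* By separability there is a countably valued estimator $\phi$ that has accuracy $4r/3$ with probability at least $3/4$ on $\Sigma$, at noise level $\varepsilon$. Generate independent white noises $Z_m$ and set

$$
g_m=3\phi\big((Y'+\sqrt7\,\varepsilon Z_m)/3\big),
$$

using independent randomizations of $\phi$. The argument of $\phi$ is $f/3+\varepsilon W_m$. Here $f/3\in\Sigma$, and $W_m$ is a standard white noise whose correlation with $Z$ is $\sqrt2/3<1/2$.

Let $b(W_1)$ and $p(Z)$ be the conditional probabilities of $\{\|g_1-f\|\le4r\}$ given $W_1$ and given $Z$. Then $E\sqrt b\ge Eb\ge3/4$. Applying (3) to the indicator of $B=\{p(Z)\le x\}$ gives

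$$
xP(B)\ge E\,1_Bp(Z)=E\,1_Bb(W_1)\ge\tfrac9{16}P(B)^2 .
$$

Hence $P(p(Z)\le x)\le2x$. The $g_m$ are independent given $Z$, so the probability that all of them fail is at most

$$
Ee^{-Mp(Z)}=\int_0^\infty Me^{-Mx}P(p(Z)\le x)\,dx\le2/M. \qquad∎
$$

*Proof of Proposition 1.* Adding and subtracting an independent noise of level $\varepsilon$ splits $Y$ into independent observations $Y',Y''$, each of noise level $\sqrt2\,\varepsilon$. For each $j$, construct from $Y'$ the list of Lemma 1 for $\Sigma_j$, of length $M_j=\lceil4/\alpha_j\rceil\le5/\alpha_j$. To each member $g$ attach the convex *cell*

$$
\{h\in\Sigma_j:\|h-g\|\le4r\},
$$

with center $g$. Discard empty cells. Call two cells *distant* if their centers are more than $20r$ apart in $\|\cdot\|$.

Suppose that distant cells come from $\Sigma_i$ and $\Sigma_j$. Their points are more than $12r$ apart in $\|\cdot\|$. By (1) and the hypothesis, the Hilbert distance between the cells is at least $D=12\varepsilon\max(t_i,t_j)$. A hyperplane therefore separates them with margin $D/2$ on each side. Fix such a hyperplane in advance for each of the countably many possible pairs, and let the cell on whose side $Y''$ falls win the pair. Given $Y'$, a cell containing $f$ loses with probability at most

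$$
\exp\{-D^2/(16\varepsilon^2)\}\le(\alpha_i\alpha_j)^4 .
$$

Let $\hat f$ be the center of the first cell that beats all cells distant from it, or $0$ if there is none.

Now let $f\in\Sigma_i$. With probability at least $1-\alpha_i/2$, some cell from $\Sigma_i$ contains $f$. Take the first one. Given $Y'$, the probability that it loses any comparison is at most

$$
\sum_jM_j(\alpha_i\alpha_j)^4\le5\alpha_i^4\sum_j\alpha_j^3\le\alpha_i/2 .
$$

If it loses none, a cell is selected, and that cell is not distant from it. Hence $\|\hat f-f\|\le24r$. ∎

## 3. Adaptive rates of convergence

Consider a family $(\Sigma_j)_{j\in J}$ of classes, where $J$ may be uncountable. Write $\rho_j=\rho(\Sigma_j)$ and $\omega_{ij}(t)=\omega(t;\Sigma_i,\Sigma_j)$. A *chain* is a subfamily that is totally ordered by inclusion, such as a smoothness scale. Let $r_j<\infty$ be target rates with $r_*=\inf_jr_j>0$, and put $R_k=2^kr_*$. All of these may depend on $\varepsilon$.

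Following BL, with the truncation applied to the normalized loss, define the *asymptotic risk* as

$$
\lim_{B\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_j\sup_{f\in\Sigma_j}E_f\min\{r_j^{-2}\|\hat f-f\|^2,B\}.
$$

The *limiting risk* is the same expression without truncation. The rates are *attainable* in either sense if some estimator makes that risk finite. Full adaptation means that $r_j=\rho_j$ is attainable.

We record two standard tools.

**Lemma 2.** *If $\Sigma$ is the union of a chain of classes, each with $\rho\le R$, then $\Sigma$ is a class and $\rho(\Sigma)\le2R$.*

*Proof.* Convexity is clear. By separability and the Hahn–Banach theorem, $\|f\|=\sup_\nu|T_\nu f|$ for a sequence of linear functionals $T_\nu$. Consider the compact metrizable action space $[-\infty,\infty]^{\mathbb N}$. The experiment is dominated, so randomized procedures with this action space form a compact set, on which the probability of a closed set of actions is upper semicontinuous [15].

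Fix $R'>R$. The requirements $P_f(\sup_\nu|a_\nu-T_\nu f|\le R')\ge3/4$ on the action $a$ can be met for any finitely many $f\in\Sigma$, since these lie in one member of the chain. By compactness they can be met for all $f\in\Sigma$. Replace $a$ by the first $g$ in a countable dense subset of $V$ with $\sup_\nu|a_\nu-T_\nu g|\le R'+\delta$, or by $0$ if there is none. The resulting accuracy is $2R'+\delta$, with $\delta>0$ arbitrary. ∎

The second tool is Lepski's rule [16]. Given estimators $\hat f_l$, $l\ge0$, and a constant $K$, let $\hat k$ be the least $k$ such that $\|\hat f_k-\hat f_l\|\le2KR_l$ for all $l\ge k$. Put $\hat f^*=\hat f_{\hat k}$, or $0$ if there is no such $k$. If $\|\hat f_l-f\|\le KR_l$ for all $l\ge k$, then $\hat k\le k$ and $\|\hat f^*-f\|\le3KR_k$. Therefore

$$
P_f(\|\hat f^*-f\|>3KR_k)\le\sum_{l\ge k}P_f(\|\hat f_l-f\|>KR_l). \tag{4}
$$

When the family is divided into chains numbered $1,2,\dots$, let $c_j$ be the number of the chain containing $\Sigma_j$. Let $\Sigma^{c,k}$ be the union of the members of chain $c$ with $r_j\le R_k$. Empty unions are omitted, and at a level with no classes we take $\hat f_l=0$.

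### 3.1. Limiting risk

**Theorem 2.** (i) *If an estimator satisfies $E_f\|\hat f-f\|\le r_j$ for all $j$ and $f\in\Sigma_j$, then $\rho_j\le4r_j$ and*

$$
\omega_{ij}\big(\varepsilon\sqrt{\log(er_j/r_i)}\big)\le9r_j\qquad\text{whenever } r_i\le r_j .
$$

(ii) *Suppose that the family consists of at most countably many chains, that $\rho_j\le r_j$, and that*

$$
\omega_{ij}\big(\varepsilon\sqrt{\log(ec_ic_jr_j/r_i)}\big)\le r_j\qquad\text{whenever } r_i\le r_j .
$$

*Then for each $q\ge1$ there is an estimator with*

$$
(E_f\|\hat f^*-f\|^q)^{1/q}\le C\sqrt q\,r_j\qquad\text{for all } j \text{ and } f\in\Sigma_j,
$$

*where $C$ is an absolute constant.*

If there are at most $w$ chains, (1) shows that the factor $c_ic_j$ changes the modulus by at most a factor $\sqrt{1+2\log w}$. Thus **for a bounded number of chains, the rates are attainable in limiting risk if and only if**

$$
\rho_j=O(r_j)\quad\text{and}\quad\omega_{ij}\big(\varepsilon\sqrt{\log(er_j/r_i)}\big)=O(r_j)\ \text{ for } r_i\le r_j, \tag{5}
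$$

uniformly in $i,j$. Theorem 1 gives $\omega_{jj}(\varepsilon)\le3\rho_j$, so the case of one class also shows that $\rho_j$ has the order of the usual minimax risk.

*Proof.* (i) The first claim is Markov's inequality. Let $f\in\Sigma_i$ and $g\in\Sigma_j$ satisfy $\|f-g\|_2^2\le\varepsilon^2\log(er_j/r_i)$. The event $A=\{\|\hat f-g\|\le4r_j\}$ has $P_g(A)\ge3/4$. By (2), $P_f(A)\ge r_i/(5r_j)$. Hence

$$
r_i\ge E_f\|\hat f-f\|\ge(\|f-g\|-4r_j)\,\frac{r_i}{5r_j},
$$

which gives $\|f-g\|\le9r_j$. This is the argument of [6].

(ii) Let $r_-\le r_+$ be the ordered values of $r_i,r_j$, and let $R\ge r_+$. Then

$$
\log(ec_iR/r_i)\le\log(ec_ic_jr_+/r_-)+\log(R/r_+)\le(R/r_+)\log(ec_ic_jr_+/r_-).
$$

By (1) and the hypothesis,

$$
\omega_{ij}\big(\varepsilon\sqrt{\log(ec_iR/r_i)}\big)\le R. \tag{6}
$$

At level $l$ use the classes $\Sigma^{c,k}$, $c\ge1$, $0\le k\le l$, with error probabilities

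$$
\alpha_{c,k,l}=\frac{2^{-(q+1)(l-k)}}{4c^2}.
$$

These sum over $c,k$ to less than $1$. If $\Sigma_i$ is one of the members forming $\Sigma^{c,k}$, then $\log(1/\alpha_{c,k,l})\le2q\log(ec_iR_l/r_i)$. By (1), (6) and Lemma 2, Proposition 1 applies with $r=2\sqrt q\,R_l$. Call the resulting estimator $\hat f_l$, and combine the levels by (4) with $K=48\sqrt q$.

For $f\in\Sigma_j$, take the least $k\ge0$ with $R_k\ge r_j$, so that $R_k<2r_j$. Then

$$
P_f(\|\hat f^*-f\|>3KR_{k+n})\le2^{-(q+1)n},\qquad n\ge0 .
$$

Summing over $n$ gives $E_f\|\hat f^*-f\|^q\le(1+2^{q+1})(3KR_k)^q\le(30Kr_j)^q$. ∎

### 3.2. Asymptotic risk

For a power loss, errors at the higher levels must have geometrically decreasing probabilities, so each level can be treated separately. For a bounded loss all the levels share one error probability, and the criterion involves their sum.

Call the family *$\kappa$-compatible*, where $\kappa\ge1$, if

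$$
\omega_{ij}(t)\le\kappa\{\omega_{ii}(t)+\omega_{jj}(t)\}\qquad\text{for all } i,j,t .
$$

A chain is $1$-compatible. So is any family of classes that are *solid* in a common orthonormal basis, meaning that they are closed under changing signs and reducing the moduli of coefficients. To see this, take $f\in\Sigma_i$ and $g\in\Sigma_j$. Split $f-g=h'+h''$, where $h'$ retains the coordinates at which the coefficient of $f$ is at least as large in modulus as that of $g$. Then $\pm h'/2\in\Sigma_i$ and $\pm h''/2\in\Sigma_j$, and both parts have Hilbert norm at most $\|f-g\|_2$.

For $l,k\ge0$ define

$$
\lambda_l=\inf\{\|f\|_2/\varepsilon:\ \|f\|>4R_l,\ f\in\Sigma_j\text{ for some } j\text{ with } r_j\le R_l\},\qquad
\pi_k=\sum_{l\ge k}e^{-\lambda_l^2},
$$

with $\inf\emptyset=\infty$.

**Theorem 3.** *Let the family consist of at most $w$ chains of symmetric classes and be $\kappa$-compatible.*

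(i) *If an estimator satisfies $P_f(\|\hat f-f\|>r_j)\le1/4$ for all $j$ and $f\in\Sigma_j$, then $\rho_j\le r_j$, $\pi_0\le4/9$, and*

$$
P_0(\|\hat f\|\ge3R_k)\ge\tfrac9{16}\pi_k\qquad\text{for all } k\ge0 .
$$

(ii) *If $\rho_j\le r_j$ for all $j$ and $\pi_0\le1/2$, there is an estimator with*

$$
P_f(\|\hat f^*-f\|>C_0R_k)\le\pi_k^2\qquad\text{whenever } f\in\Sigma_j,\ r_j\le R_k .
$$

*Here $C_0$ depends only on $\kappa$ and $w$.*

The condition on $\pi_0$ is a Kraft inequality, with the $\lambda_l^2$ as code lengths. Together the two parts show that, for *every* estimator $\hat f$ as in (i),

$$
\sup_{f\in\Sigma_j}P_f(\|\hat f^*-f\|>2C_0x)\le P_0(\|\hat f\|>x),\qquad x\ge r_j .
$$

In this sense $\hat f^*$ is optimal for all increasing loss functions at once.

*Proof.* (i) The bound on $\rho_j$ is immediate. Let $\lambda_l<t<\infty$. After shrinking toward $0$, we can find $f$ in a class with $r_j\le R_l$ such that $\|f\|=4R_l$ and $\|f\|_2\le\varepsilon t$. The event

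$$
A_l=\{3R_l\le\|\hat f\|\le5R_l\}
$$

has $P_f(A_l)\ge3/4$. Applying (2) and letting $t\downarrow\lambda_l$ gives $P_0(A_l)\ge\frac9{16}e^{-\lambda_l^2}$. The $A_l$ are disjoint, so we may sum over $l\ge k$. Finally, some $r_j$ is smaller than $3R_0$, and $0\in\Sigma_j$. Hence $\frac9{16}\pi_0\le\frac14$.

(ii) If $\lambda_l=\infty$, put $\hat f_l=0$. Its error is at most $4R_l$ on all classes with $r_j\le R_l$.

Otherwise $\log2\le\lambda_l^2<\infty$. If $f,g\in\Sigma_j$, then $(f-g)/2\in\Sigma_j$. Consequently, for $r_i,r_j\le R_l$,

$$
\omega_{jj}(\varepsilon\lambda_l)\le8R_l,\qquad\omega_{ij}(\varepsilon\lambda_l)\le16\kappa R_l. \tag{7}
$$

Put $A^2=2+\log_2w$ and $\alpha_l=\exp(-A^2\lambda_l^2)\le1/(4w)$. By (1), (7) and Lemma 2, Proposition 1 applies to the classes $\Sigma^{c,l}$, $c\le w$, with common error probability $\alpha_l$ and $r=16\kappa AR_l$. Combine the resulting estimators by (4) with $K=384\kappa A$. Since $\sum_{l\ge k}\alpha_l\le\sum_{l\ge k}e^{-2\lambda_l^2}\le\pi_k^2$, the claim follows. ∎

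**Corollary 1.** *Under the assumptions of Theorem 3, with $\kappa$ and $w$ fixed, the rates are attainable in asymptotic risk if and only if the following holds after they are multiplied by a suitable constant. For small $\varepsilon$ we have $\rho_j\le r_j$ for all $j$, and*

$$
\limsup_{\varepsilon\to0}\pi_k<2^{-2k-1}\qquad\text{for every fixed } k\ge0. \tag{8}
$$

*Proof.* If the rates are attainable, rescale them so that the asymptotic risk is below $1/5$. For each fixed $x>0$, Markov's inequality gives

$$
\limsup_{\varepsilon\to0}\ \sup_j\sup_{f\in\Sigma_j}P_f(\|\hat f-f\|>xr_j)\le1/(5x^2).
$$

Thus Theorem 3(i) applies for small $\varepsilon$. Taking $f=0$, $x=2^k$ and a class with $r_j\le2r_*$, we obtain $\limsup\pi_k\le\frac{16}{45}4^{-k}$.

Conversely, Theorem 3(ii) gives $P_f(\|\hat f^*-f\|>C_02^{n+1}r_j)\le\pi_n^2$ for all $j$, $f\in\Sigma_j$ and $n\ge0$. For fixed $B$ only finitely many $n$ enter the truncated risk. By (8), its upper limit is at most a constant times $1+\sum_n4^n16^{-n}$, whatever the value of $B$. ∎

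The case considered by BL, of one model and one submodel, now has a short answer.

**Corollary 2.** *Let $\Sigma_0\subset\Sigma_1$ be symmetric classes with $0<\rho_0=o(\rho_1)$, and let $\rho_1\le r<\infty$. The pair of rates $(\rho_0,r)$ is attainable*

(a) *in limiting risk if and only if $\omega_{11}\big(\varepsilon\sqrt{\log(r/\rho_0)}\big)=O(r)$;*

(b) *in asymptotic risk if and only if $\omega_{11}(\varepsilon t_\varepsilon)=O(r)$ for some $t_\varepsilon\to\infty$.*

*Proof.* Part (a) follows from (5), since $\omega_{11}/2\le\omega_{01}\le\omega_{11}$ and $\omega_{jj}(\varepsilon)\le3\rho_j$.

For (b), use the rates $(K\rho_0,Kr)$. Let $l_\varepsilon$ be the first level with $R_l\ge Kr$, and note that $l_\varepsilon\to\infty$. Condition (8) forces $\lambda_{l_\varepsilon}\to\infty$. Choose $t_\varepsilon<\lambda_{l_\varepsilon}$ tending to infinity. As in (7), $\omega_{11}(\varepsilon t_\varepsilon)\le8R_{l_\varepsilon}\le16Kr$.

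Conversely, choose $K\ge3$ with $\omega_{11}(\varepsilon t_\varepsilon)\le Kr$. By (1), $\lambda_l\ge4\cdot2^l$ for $l<l_\varepsilon$, and $\lambda_l\ge4\cdot2^{l-l_\varepsilon}t_\varepsilon$ for $l\ge l_\varepsilon$. Hence $\limsup\pi_k\le\sum_{l\ge k}\exp(-16\cdot4^l)$, which implies (8). ∎

By (1), every $r$ with $r/\rho_1\to\infty$ satisfies (b); take $t_\varepsilon=r/\rho_1$. So in this setting the phenomenon anticipated by BL is general: **either full adaptation is possible in asymptotic risk, or there is no best attainable $r$.** Indeed, a best $r$ would be $O(a_\varepsilon\rho_1)$ for every $a_\varepsilon\to\infty$, and hence $O(\rho_1)$.

### 3.3. Invariant classes

Let a compact metrizable group $G$ act continuously and transitively on a compact metric space, with invariant probability $\mu$. Translations of the torus and rotations of the sphere are examples. The Hilbert space is $L_2(\mu)$, and the loss is the norm of $L_p(\mu)$. We take $V=L_2\cap L_p$ for $p<\infty$ and the continuous functions for $p=\infty$. Write $\tau h(x)=h(\tau^{-1}x)$.

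**Theorem 4.** *Let $1\le p\le\infty$. Consider a $\kappa$-compatible family consisting of at most countably many chains of symmetric $G$-invariant classes. For each $q\ge1$ and $\delta>0$ there is an estimator such that*

$$
\sup_{f\in\Sigma_j}(E_f\|\hat f-f\|_p^q)^{1/q}\le C\kappa\sqrt{q(1+2/\delta)}\ (\rho_j+\varepsilon c_j^{\delta})\qquad\text{for all } j,
$$

*where $C$ is an absolute constant. For a single chain the bound is $C\sqrt q\,(\rho_j+\varepsilon)$.*

If a class contains the constant function $\varepsilon$, then $\rho_j\ge\varepsilon/3$ by Theorem 1. Every chain of symmetric invariant classes containing this function therefore admits full adaptation, in both senses.

*Proof.* We first show that for $h\in\Sigma_i$ with $\|h\|_2\le\varepsilon t$,

$$
\|h\|_p\le2\rho_i+\tfrac43\,\varepsilon te^{t^2/2}. \tag{9}
$$

Let $b>2\rho_i$, and take an estimator with accuracy $b/2$ and confidence $3/4$ on $\Sigma_i$. Suppose that $\tau_1h,\dots,\tau_Mh$ are pairwise more than $b$ apart in $L_p$. The events $\{\|\hat f-\tau_mh\|_p\le b/2\}$ are disjoint. Applying (2) with $f=0$ gives $M\le\frac{16}9e^{t^2}$.

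Take a maximal such collection, and let $U=\{\tau:\|\tau h-h\|_p\le b\}$. The sets $\tau_mU$ cover $G$, so $U$ has Haar probability $|U|\ge1/M$. Put

$$
h_U=|U|^{-1}\int_U\tau h\,d\tau .
$$

Minkowski's inequality gives $\|h-h_U\|_p\le b$. By transitivity, $\tau^{-1}x$ has law $\mu$ under Haar measure. The Cauchy–Schwarz inequality therefore gives $|h_U(x)|\le\sqrt M\,\|h\|_2$ for every $x$. Letting $b\downarrow2\rho_i$ proves (9).

Now discard the classes with $\rho_j=\infty$ and put $r_j=\rho_j+\varepsilon c_j^\delta$. For $r_i\le r_j$ take $t^2=\log(er_j/\varepsilon)\le r_j/\varepsilon$. The right side of (9) is at most $5r_j$, for both $\Sigma_i$ and $\Sigma_j$. Symmetry and compatibility give $\omega_{ij}(\varepsilon t)\le20\kappa r_j$.

Since $r_i\ge\varepsilon$ and $c_i,c_j\le(r_j/\varepsilon)^{1/\delta}$, we have $\log(ec_ic_jr_j/r_i)\le(1+2/\delta)t^2$. By (1), Theorem 2(ii) applies to the rates $20\kappa\sqrt{1+2/\delta}\ r_j$. ∎

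**Remark.** Compatibility cannot be dropped when $p>2$, even for two classes. Let $G=\mathbb Z_N$ act on itself, with $N$ an odd prime, and put $a=1/4-1/(2p)$. Let $\chi$ be the Legendre symbol, so that $\langle\tau_x\chi,\tau_y\chi\rangle=1_{\{x=y\}}-1/N$. Set $f=\varepsilon N^a\chi$ and $h=\varepsilon\sqrt N\,1_{\{0\}}$. Let $\Sigma_0$ and $\Sigma_1$ be the symmetric convex hulls of the translates of $f$ and of $f+h$. Then

$$
\rho_0\le\varepsilon N^a,\qquad \omega_{01}(\varepsilon)\ge\|h\|_p=\varepsilon N^{2a}.
$$

A member of $\Sigma_1$ has the form $\sum_xb_x\tau_x(f+h)$ with $\sum_x|b_x|\le1$. With probability at least $3/4$, the statistics $\langle Y,\tau_x\chi\rangle/(\varepsilon N^a)$ estimate all the $b_x$ within $\eta=O(N^{-a}\sqrt{\log N})$. The nearest point of the $\ell_1$ ball in maximum norm then has $\ell_p$ error at most $2\sqrt\eta$. Thus $\rho_1\le2\varepsilon N^a+2\sqrt\eta\,\varepsilon N^{2a}$. By Theorem 2(i), every estimator loses a power of $N$ on one of the two classes.

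## 4. Functional ANOVA models

We return to the models of BL, in periodic form on $[0,1]^d$. Let $\theta_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of the real function $f$. Let $S$ be a collection of subsets of $\{1,\dots,d\}$, closed under taking subsets, whose largest member has size $s\ge1$. Put

$$
\Sigma(S,m,L)=\Big\{f\in V:\ \theta_k=0\text{ unless }\{i:k_i\ne0\}\in S,\ \ \sum_ka_k|\theta_k|^2\le L^2\Big\}.
$$

The weights are $a_k=(1+|k|^2)^m$ in the partial derivative (PD) model and $a_k=\prod_i(1+k_i^2)^m$ in the tensor product space (TPS) model.

### 4.1. Global loss

**Corollary 3.** *For each $1\le p\le\infty$, one estimator satisfies*

$$
\sup_{f\in\Sigma}(E_f\|\hat f-f\|_p^2)^{1/2}\le C_d\{\rho(\Sigma)+\varepsilon(1+|\log L|)\}
$$

*for all $\Sigma=\Sigma(S,m,L)$, of either type and with any $S$, $m>0$ and $L>0$. The constant depends only on $d$.*

*Proof.* The classes are translation invariant and solid in the real trigonometric basis. Fixing the type, $S$ and $L=2^\nu$, $\nu\in\mathbb Z$, gives a chain indexed by $m$. Number the chains so that $c\le C_d(1+|\nu|)$, and apply Theorem 4 with $\delta=1$.

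A class $\Sigma$ with general $L$ is contained in one of these classes, which is in turn contained in $2\Sigma$. Finally $\rho(2\Sigma)\le2\rho(\Sigma)$: halve the observation, add noise to restore the level $\varepsilon$, estimate, and double. ∎

Thus the threshold $s=d/2$ discussed by BL plays no role in ordinary adaptation, for any $p$.

The Hilbert structure of the classes is not needed. Fix the type and $1\le u\le\infty$. Replace the ellipsoid constraint by $f=B_m*\psi$, $\|\psi\|_u\le1$, where $B_m$ has Fourier coefficients $a_k^{-1/2}$. Each $B_m$ is a mixture of Gaussian probability kernels, and $B_m*B_{m'}=B_{m+m'}$. So each $S$ again gives a chain.

To check compatibility, take $f$ and $g$ from the classes with parameters $(S,m)$ and $(S',m')$, where $m\le m'$. Let $P$ be the orthogonal projection on the effects in $S$. It commutes with convolution and has norm at most some $b_d$ on every $L_u$. Write

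$$
f-g=(f-Pg)-(g-Pg).
$$

The two terms are orthogonal, and they lie in $1+b_d$ times the first and the second class, respectively. Hence $\kappa=1+b_d$ will do. Theorem 4 gives full adaptation to $S$ and $m$ in each $L_p$, including the endpoint cases $u=1$ and $u=\infty$.

### 4.2. PD-ANOVA model at a point

Now let $V$ be the continuous functions, $\|f\|=|f(x_0)|$ and $L=1$. By the Cauchy–Schwarz inequality, the supremum of $|f(x_0)|$ over $f\in\Sigma$ with $\|f\|_2\le z$ lies between $v(z)$ and $\sqrt2\,v(z)$, where

$$
v(z)^2=\sum_{k:\ \{i:k_i\ne0\}\in S}(z^{-2}+a_k)^{-1}.
$$

Thus $\omega(z;\Sigma,\Sigma)\asymp v(z)$. For a real linear functional on a convex class, $\rho\asymp\omega(\varepsilon;\Sigma,\Sigma)$ [10]. In the PD model with $m>s/2$, comparison with an integral gives $v(z)\asymp z^{\gamma(m)}$ for $z\le1$, where $\gamma(m)=1-s/(2m)$.

Fix $m$, and require the minimax rate on a submodel of order $1\le s'<s$. By Corollary 2, the best rate on the larger model in limiting risk is $(\varepsilon\sqrt{\log(1/\varepsilon)})^{\gamma(m)}$. In asymptotic risk, a rate $r$ is attainable exactly when $r/\varepsilon^{\gamma(m)}\to\infty$.

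Unknown smoothness gives a different answer.

**Corollary 4.** *Fix $S$ in the PD model. Let $m$ range over a set $\mathcal M$ that has at least two points and lies in a compact subinterval of $(s/2,\infty)$. Let $N_\varepsilon$ be the least number of intervals of length $1/\log(1/\varepsilon)$ that cover $\mathcal M$. For $1\le t_\varepsilon\le\log(1/\varepsilon)$, the pointwise rates $(\varepsilon t_\varepsilon)^{\gamma(m)}$ are attainable*

(a) *in limiting risk if and only if $\log(1/\varepsilon)=O(t_\varepsilon^2)$;*

(b) *in asymptotic risk if and only if $t_\varepsilon\to\infty$ and $\log N_\varepsilon=O(t_\varepsilon^2)$.*

*Proof.* The bounds on $v$ are uniform in $m\in\mathcal M$, and $v(z)\le Cz^{\gamma(m)}$ for all $z>0$. Part (a), which is the classical logarithmic price, follows from (5).

For (b), put $r_m=K(\varepsilon t_\varepsilon)^{\gamma(m)}$. Call level $l$ *occupied* if some $r_m$ lies in $(R_{l-1},R_l]$. Since $\gamma$ is bi-Lipschitz on the interval, the number of occupied levels is of order $N_\varepsilon$. At an occupied level, the lower bound on $v$ gives $\lambda_l\le C_Kt_\varepsilon$. So (8) with $k=0$ forces $\log N_\varepsilon=O(t_\varepsilon^2)$. Because $\mathcal M$ has two points, some occupied level tends to infinity, and (8) then forces $t_\varepsilon\to\infty$.

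Conversely, let $l'$ be the last occupied level not exceeding $l$. If there is none, $\lambda_l=\infty$. Otherwise, for large $K$, the upper bound on $v$ gives $\lambda_l\ge cKt_\varepsilon2^{l-l'}$. Hence

$$
\pi_0\le CN_\varepsilon\sum_{n\ge0}\exp(-c^2K^2t_\varepsilon^24^n).
$$

For large fixed $K$ this tends to zero, and also $\rho_m\le r_m$. Corollary 1 applies. ∎

For a finite set $\mathcal M$ there is no best order for $t_\varepsilon$ in asymptotic risk. For an interval there is one, namely $\sqrt{\log\log(1/\varepsilon)}$.

### 4.3. Tensor product space model at a point

For large $M$, the number of admissible $k$ with $\prod_i(1+|k_i|)\le M$ is of order $M(\log M)^{s-1}$, by the count used in BL. For fixed $m>1/2$ and small $z$, summing over dyadic values of $M$ gives

$$
v(z)^2\asymp z^{2-1/m}\{\log(1/z)\}^{s-1}.
$$

The minimax rates for orders $1\le s'<s$ therefore differ by a power of $\log(1/\varepsilon)$. Require the minimax rate on the submodel, and let $\rho_1$ be the minimax rate on the larger model. By Corollary 2, the best rate on the larger model in limiting risk is

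$$
\rho_1\{\log\log(1/\varepsilon)\}^{(2m-1)/(4m)} .
$$

In asymptotic risk, a rate $r$ is again attainable exactly when $r/\rho_1\to\infty$. The closeness of the TPS rates, which gave BL full adaptation in $L_2$, reduces the pointwise price from a logarithm to an iterated logarithm but does not remove it.
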